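# A Data-Independent Bound on Working-Set Changes in the Proximal Nonnegative Least-Squares Method with Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the nonnegative least-squares active-set method for convex quadratic programming when it is warm started inside proximal-point outer iterations. For feasible problems and exact inner solves, we prove that the total number of working-set changes in the whole run is bounded in terms of the numbers of variables and constraints alone. The scalar proximal step size may change arbitrarily between outer iterations, so the result covers every adaptive rule. The bound is independent of the problem data, the starting point and the outer tolerance, and it needs neither strict complementarity nor strict convexity. It is obtained by a compactness argument and is not explicit.**

***Index Terms*—Optimization algorithms, active-set methods, proximal-point methods, predictive control**

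## I. Introduction

Embedded model predictive control (MPC) needs quadratic programming (QP) solvers whose effort is known in advance. The active-set method in [1] solves a strictly convex QP as a nonnegative least-squares (NNLS) problem. Arnström, Bemporad and Axehill [2] showed how to certify its iteration count over a parameter set. They left open the certification of the numerically robust version in [3], which calls the NNLS method repeatedly inside proximal-point iterations. Their later work [4] computes the sequences of subproblems for one given multi-parametric QP. Such a computation does not show whether the active-set work stays bounded when the tolerance is tightened or the conditioning deteriorates. Nor does it cover every way of adapting the proximal step size, which is the classical means of accelerating the outer iterations [5].

Identification theory [6], [7] does not answer this question. It assumes strict complementarity, and its iteration bounds diverge near degenerate problems [8]. In MPC such problems occur on the boundaries between critical regions. Results that limit switching in continuous time [9]–[11] concern bounded time intervals and fixed data. The theory of non-oscillating gradient trajectories [12], [13] concerns flows. With varying step sizes, proximal iterates can cross a quadric infinitely often even without constraints (Section VII).

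We prove that the total number of working-set changes is nevertheless at most a number $N(n,m)$, where $n$ and $m$ count the variables and constraints (Theorem 1). This holds for every feasible convex QP and every sequence of positive scalar step sizes, provided that the inner problems are solved exactly. The underlying result is that the iterates cross any hyperplane only boundedly often. The proof does not give a value for $N(n,m)$.

Section III collects estimates that hold for all step sizes. Section IV forms a limit of hypothetical counterexamples and subtracts a linear trajectory from it, chosen so that the remainder has no leading term. Section V shows that a nonzero remainder must have one. We borrow the use of a Moreau envelope as a Lyapunov function [14], the choice of pseudo-limits [15], rescaled energies in logarithmic time [16], and the Łojasiewicz–Kurdyka length estimate [17].

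## II. Problem formulation

Consider the multi-parametric QP

$$\underset{x}{\text{minimize}}\ \ \tfrac12x^THx+f(\theta)^Tx\quad\text{subject to}\quad Ax\le b(\theta),\tag{1}$$

with $H\in\mathbb S^n_+$ and $A\in\mathbb R^{m\times n}$. Fix any $\theta$ for which (1) is feasible, and drop it from the notation. For step sizes $\gamma_k>0$, the outer iterations are

$$x_k=\underset{Ax\le b}{\operatorname{argmin}}\ \tfrac12x^THx+f^Tx+\frac{\|x-x_{k-1}\|^2}{2\gamma_k},\qquad g_k\triangleq\frac{x_{k-1}-x_k}{\gamma_k}.\tag{2}$$

### A. Notation

A sequence *alternates* $N$ times if it has nonzero, alternating signs at $N+1$ indices. The positive constants $c,C$ may change from line to line. We write $u\lesssim v$ for $u\le Cv$, $u\asymp v$ for $u\lesssim v\lesssim u$, $u\ll v$ for $u=o(v)$, and $u\sim v$ for $u/v\to1$. After Lemma 1, the data in (1) are not used again until Section VI, and their letters are reused.

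### B. Proximal nonnegative least-squares method

The inner solver [2, Alg. 1] keeps a vector $y\ge0$ supported on a working set $\mathcal W$. Each of its iterations solves one least-squares problem on $\mathcal W$. It then terminates, adds one index or removes one index. We assume exact arithmetic and zero inner tolerance.

**Algorithm 1** Proximal NNLS method, cf. [3]

1. Choose $x_0$; $\mathcal W\leftarrow\emptyset$; $y\leftarrow0$.
2. **for** $k=1,2,\dots$, until any stopping test holds, **do**
3. &emsp;Choose $\gamma_k>0$ by any rule and factor $\mathcal L^T\mathcal L=H+I/\gamma_k$.
4. &emsp;$M\leftarrow A\mathcal L^{-1}$; $v\leftarrow\mathcal L^{-T}(f-x_{k-1}/\gamma_k)$; $d\leftarrow b+Mv$.
5. &emsp;Minimize $\|M^Ty\|^2+(1+d^Ty)^2$ over $y\ge0$, starting from $(y,\mathcal W)$.
6. &emsp;$x_k\leftarrow-\mathcal L^{-1}\big(v+M^Ty/(1+d^Ty)\big)$.

## III. Properties of the outer iterations

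### A. A homogeneous problem

Sections III–V prove the following statement.

*Proposition 1:* Let $F(x)=\frac12\|(Ux)_+\|^2$ with $U\in\mathbb R^{m\times n}$, and let

$$x_{k+1}=x_k+\gamma_k\nabla F(x_k),\qquad\gamma_k>0.\tag{3}$$

The number of alternations of any linear function of $(x_k,\nabla F(x_k))$ is bounded in terms of $n$ and $m$.

*Lemma 1:* Proposition 1 implies that, along (2), the sign in $\{-,0,+\}$ of any affine function of $(x_k,g_k)$ changes a number of times bounded in terms of $n$ and $m$.

*Proof:* Suppose the sign changes $2N$ times on a finite horizon. After a suitable small constant is added, the function alternates $N$ times, and this persists under small perturbations of the iterates. Consider

$$F=\tfrac12x^THx+\tfrac12(f^Tx/\Gamma+\Gamma\xi)^2+\tfrac12\Gamma\|(Ax-b\xi)_+\|^2$$

as a function of $(x,R\xi)$, and start its proximal iterations at $\xi=1$. As $R\to\infty$, we have $\xi_k\to1$, and $x_k$ tends to the proximal iterate of $F(\cdot,1)$. As $\Gamma\to\infty$, the latter tends to (2).

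Since $t^2=(t)_+^2+(-t)_+^2$, the function $F$ has the required form, with $2n+m+2$ rows. Write the constant term of the affine function as a multiple of $\xi$. A proximal sequence read backwards satisfies (3). ∎

### B. Linear sequences

Let $(Du)_k=(u_{k+1}-u_k)/\gamma_k$ and $p_k(\lambda)=\prod_{j<k}(1+\gamma_j\lambda)$, so that $Dp(\lambda)=\lambda p(\lambda)$. A sequence is *linear of order $s$* if it is annihilated by a product of $s$ factors $D-\lambda$ with $\lambda\ge0$. All linear sequences below have order bounded in terms of $n$ and $m$.

*Lemma 2:* A linear sequence of order $s$ alternates at most $s-1$ times. A ratio of linear sequences with positive denominator has total variation at most $C$ times its oscillation, also after clipping to an interval.

*Proof:* The sequence $(D-\lambda)u$ has the sign of the increments of $u/p(\lambda)$. Each factor therefore removes at most one alternation, which proves the first claim. Hence a ratio crosses each level boundedly often. Its variation is the integral of the number of crossings. ∎

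On each *piece* $\sigma$, that is, each sign pattern of $Ux$, the function $F$ is quadratic. Fix an orthonormal eigenbasis of each of these Hessians. Its members are called *modes*. Mode $i$ has eigenvalue $\lambda_i\ge0$, and $[y]_i$ is the component of $y$ along it. Let $\Lambda_0$ consist of $0$ and all $\lambda_i$, and let $V=\operatorname{span}\{p(\lambda):\lambda\in\Lambda_0\}$.

For $v\in V^n$, the remainder $z=x-v$ satisfies

$$Dz_k=T_k(z_k),\qquad T_k(z)\triangleq\nabla F(v_k+z)-Dv_k.$$

On a piece, $[T(z)]_i=\lambda_i[z]_i+q_i$, where $q_i=(\lambda_i-D)[v]_i\in V$. Monotonicity of $T_k$ gives, for all $z'$,

$$\|z_k-z'\|\le\|z_{k+1}-z'-\gamma_kT_k(z')\|.\tag{4}$$

### C. Resolvents

For *scales* $\rho,B>0$, let $\varphi$ be a convex function with $\nabla\varphi(w)=T(\rho w)/B$, and let $J=(I+\nabla\varphi)^{-1}$. The map $J$ is nonexpansive and depends continuously on the tuple $(v,Dv,\rho,B)$. On the piece in use,

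$$[J(y)]_i=\alpha_i[y]_i-\beta_i,\qquad\alpha_i=\frac B{B+\lambda_i\rho},\quad\beta_i=\frac{q_i}{B+\lambda_i\rho}.\tag{5}$$

*Lemma 3:* Let the tuple follow a piecewise analytic path, and let $Y>0$.

1) If $J(0)=O(Y)$ along the path, then the variation of $J$, in the supremum norm on a ball of radius $O(Y)$, is at most $C$ times the sum of the variations of the $Y\alpha_i$ and of the $\beta_i$ clipped at $\pm CY$.
2) Suppose that each $\beta_i$ is either $O(Y)$ throughout, or exceeds a sufficiently large multiple of $Y$ in modulus throughout. If $J(0)=O(Y)$ at one point, then this holds throughout. Pieces with a $\beta_i$ of the second kind are then never used on the ball.

*Proof:* The point $J(y)$ is a continuous selection of the formulas (5), and a formula in use has $|\beta_i|\le\|y\|+\|J(y)\|$. This proves 1). In 2), the formulas give either values $O(Y)$ or much larger ones, and a continuous selection cannot pass from one kind to the other. ∎

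We join consecutive tuples by segments. On a segment, $\alpha_i$ and $\beta_i$ are monotone. If the scales are linear sequences, Lemma 2 therefore bounds the variations by the oscillations.

*Lemma 4:* Let $0<\varepsilon<1$ and $\|z_k\|\le\rho$ for $k_0\le k<k_1$. Let $B$ be the minimum of boundedly many positive linear sequences, with

$$\sum_{k_0\le k<k_1}\gamma_kB_k\ge C\varepsilon^{-2}\max(\rho,\|z_{k_1}\|).$$

Then for some such $k$ there is $z'$ with $\|z'-z_k\|\le\varepsilon\rho$ and $\|T_k(z')\|\le\varepsilon B_k$.

*Proof:* By parametric linear programming, $B^0=\min\{\|T(z)\|_\infty:\|z\|_\infty\le2\rho\}$ is a continuous selection of boundedly many affine functions of $(v,Dv)$. Along the interpolated path, $B'=\max(B,B^0)$ thus consists of boundedly many linear parts. With scales $(\rho,B')$ we have $J(0)=O(1)$. So $J$ has bounded variation by Lemmas 2 and 3.

Let $M_k$ be the convex function with $\nabla M_k=I-J_k$ and $M_k(0)=0$. Put $w=z/\rho$, $r_k=\nabla M_k(w_k)$ and $\delta_k=\gamma_kB'_k/\rho$. Monotonicity gives $\nabla\varphi_k(w_k)^Tr_k\ge\|r_k\|^2$, whence

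$$M_k(w_{k+1})-M_k(w_k)\ge\delta_k\|r_k\|^2,\qquad\|w_{k+1}-w_k\|\ge\delta_k\|r_k\|.$$

Sum the first inequality over all steps but the last, and use the second for the last. It follows that some $\|r_k\|\le\varepsilon$. Take $z'=\rho J_k(w_k)$. Then $B^0_k\le\|T_k(z')\|\le\varepsilon B'_k$, so $B'_k=B_k$. ∎

### D. Energy gain over a block of steps

Let $a$ be positive and increasing, with *rate* $\mu=Da/a$. With scales $(a,Da)$, the sequence $w=z/a$ satisfies

$$w_{k+1}=(1-\delta_k)w_k+\delta_k\nabla\varphi_k(w_k),\qquad\delta_k=1-a_k/a_{k+1}.\tag{6}$$

Define $G_k(y)=\min_w\{\varphi_k(w)-\frac12\|w\|^2+\|y-w\|^2\}$. Its gradient $2(y-J_k(2y))$ is 2-Lipschitz, and on a piece

$$[\nabla G(y)]_i=2\frac{\lambda_i-\mu}{\lambda_i+\mu}[y]_i+\frac{2q_i}{(\lambda_i+\mu)a}.\tag{7}$$

*Lemma 5:* Consider steps $0,\dots,l-1$ of (6), with $\sum_{k<l-1}\delta_k\le\frac14$ and $\sum_{k<l}\delta_k\ge\frac18$. Let $\nabla\hat G$ be 2-Lipschitz, with

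$$\|\nabla G_0-\nabla\hat G\|+\sum_{0<k<l}\|\nabla G_k-\nabla G_{k-1}\|\le\nu$$

in the supremum norm on a ball containing the iterates. Let $\Delta$ be the diameter of $\{w_0,\dots,w_l\}$. For an absolute constant $c_1>0$, the function $\hat E=\hat G+c_1\|\nabla\hat G\|^2$ satisfies

$$\hat E(w_l)-\hat E(w_0)\ge c\big(\|\nabla\hat G(w_0)\|+\|\nabla\hat G(w_l)\|+\Delta\big)^2-C\nu^2.$$

*Proof:* Put $g=\nabla\varphi_k(w_k)-w_k$ and $g_s=\nabla G_k(w_k+sg)$. Monotonicity of $\nabla\varphi_k$ between $w_k$ and $w_k+sg-g_s/2$ gives

$$g^Tg_s\ge\tfrac12\|g_s\|^2+2s(1-s)\|g\|^2.$$

Integrating over $[0,\delta_k]$ and using the Lipschitz bound yields

$$G_k(w_{k+1})-G_k(w_k)\gtrsim\delta_k\|\nabla G_k(w_k)\|^2+\|w_{k+1}-w_k\|^2.\tag{8}$$

Next fix $y=w_j$ with $j<l$, and put $w'_k=J_k(2y)$. Monotonicity gives

$$(1-\delta_k)\|w_k-w'_k\|\le\|w_{k+1}-w'_k-\delta_k\nabla G_k(y)\|.$$

Iterating backwards shows that $\|w_k-w_j\|\lesssim\|\nabla\hat G(w_j)\|+\nu$ for $k\le j$. Consequently,

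$$\|\nabla\hat G(w_0)\|\lesssim\|\nabla\hat G(w_j)\|+\nu,\qquad\Delta\lesssim\|\nabla\hat G(w_l)\|+\|w_l-w_{l-1}\|+\nu.$$

By summation by parts, the sum of the left sides of (8) differs from $\hat G(w_l)-\hat G(w_0)$ by at most $\nu\Delta$. Thus

$$\hat G(w_l)-\hat G(w_0)\ge2c_1\big(\|\nabla\hat G(w_0)\|^2+\|w_l-w_{l-1}\|^2\big)-C\nu^2-\nu\Delta.$$

Add $c_1(\|\nabla\hat G(w_l)\|^2-\|\nabla\hat G(w_0)\|^2)$ and use the bound on $\Delta$. ∎

## IV. A limiting sequence of iterates

Suppose that Proposition 1 fails for some $n,m$. An ultraproduct of counterexamples is an instance of (3) over the hyperreal numbers, of hyperfinite length, with infinitely many alternations. We use two standard facts [18]. First-order statements transfer to the ultraproduct. Countably many internal sets with the finite intersection property have a common point (*saturation*).

Let $k_1<k_2<\cdots$, indexed by the ordinary integers, be times of successive alternations. A *late* range is $[k_i,k_j]$, with $i$ sufficiently large and $j>i$ arbitrary. "Eventually", limits and order symbols refer to late ranges, and their constants are ordinary real numbers. Thus $u\to0$ means that, for each real $\varepsilon>0$, $|u|\le\varepsilon$ on all late ranges. Section III and finite induction apply on every late range. From here on, symbols such as $k_0,k_1$ are reused for other late indices.

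A positive sequence *drifts* if it is eventually monotone and, after every late index, still changes by a factor of two. It then tends to $0$ or $\infty$. Note that it may drift upwards while remaining infinitesimal.

### A. Clocks and monomials

*Lemma 6:* Let $y_1,y_2,\dots$ lie in an internal set of vectors. That set contains a point $y^*$ such that $y_j-y^*$ is not of the form $u+o(\|u\|)$ with $u\neq0$.

*Proof:* If no $y_i$ works, write $y_j-y_i=u_i+o(\|u_i\|)$. Each ball with center $y_i+u_i$ and radius $\|u_i\|/10$ contains all but finitely many $y_j$. Saturation gives a point $y^*$ of the set in all these balls. If $y_j-y^*=u+o(\|u\|)$, then $\|u_i\|=o(\|u\|)$. This contradicts $\|y_i-y^*\|\le2\|u_i\|$. ∎

For $\lambda\ge0$, define the clock $t^\lambda_k=\sum_{j<k}\gamma_j/(1+\gamma_j\lambda)$. Lemma 6 provides an index $k^*$ for which $\tau^\lambda=|t^\lambda-t^\lambda_{k^*}|$ drifts. Put $\varsigma=1$ if $k^*$ precedes the late ranges, and $\varsigma=-1$ if it follows them. Positive exponents $\lambda\asymp\lambda'$ have comparable clocks, and we give them the same $k^*$.

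Call $\lambda$ *negligible* if $\lambda\tau^0\to0$. Otherwise every tail of $\sum\min(1,\gamma_j\lambda)$ is unbounded, so $\lambda\tau^\lambda\to\infty$. A *monomial* is a positive multiple of one of the following sequences.

- *Polynomial monomials*, formed with the center $k^*$ of $t^0$. If $\varsigma=1$, they are the elementary symmetric polynomials $e_d(\gamma_{k^*},\dots,\gamma_{k-1})$. Otherwise they are the complete symmetric polynomials $h_d(\gamma_k,\dots,\gamma_{k^*-1})$.
- *Exponential monomials* $p(\lambda)(\tau^\lambda)^d$, with $\lambda$ not negligible and $d$ real.

Two monomials are in the same *class* if their ratio is asymptotic to a constant. The negligible exponents form one *cluster*. Two other exponents share a cluster if $(\lambda-\lambda')\tau^\lambda\to0$.

*Lemma 7:* Monomials in different classes have a drifting ratio, which orders the classes. The space $V$ has a basis $(b_r)$ asymptotic to monomials in distinct classes. A cluster of $s$ exponents contributes the degrees $0,\dots,s-1$.

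*Proof:* We have $De_d=e_{d-1}$ and $Dh_d=-h_{d-1}$. Both families are log-concave in $d$, so consecutive ratios are monotone. They drift because $h_d\asymp(\tau^0)^d$, and because $e_{d+1}/e_d$ is comparable to the sum of all its arguments except the $d$ largest.

These formulas also show that a nonconstant polynomial monomial has a rate $\mu$ with $1/\tau^0\lesssim|\mu|\ll\lambda$, for every non-negligible $\lambda$. An exponential monomial has rate $\lambda+(\varsigma d+o(1))/\tau^\lambda$. Comparing rates proves the first claim.

In each cluster, take the successive divided differences of $\lambda\mapsto p_k(\lambda)/p_{k^*}(\lambda)$, with positive signs. For the negligible cluster, expansion in powers of $\lambda$ gives $e_d(1+o(1))$ or $h_d(1+o(1))$.

For the other clusters, fix a non-negligible $\lambda$. Write $t=t^\lambda$, $\tau=\tau^\lambda$ and $P=\lambda\tau$, and normalize $p_{k^*}=1$ and $t_{k^*}=0$. Every increment of $t$ is below $1/\lambda$. Hence, for complex $|\epsilon|\le\lambda/2$,

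$$\log\big(p(\lambda+\epsilon)/p(\lambda)\big)=\epsilon t+O(|\epsilon|^2\tau/\lambda).$$

Suppose the cluster is at distance $\kappa/\tau$ from $\lambda$, with $\kappa^2\ll P$. Cauchy's formula on a circle of radius $1/\tau$ around it gives

$$b_r=p(\lambda)\,\tilde b_r(t)\,\big(1+O((1+\kappa)^2/P)\big),\tag{9}$$

where $\tilde b_r$ is the corresponding divided difference of $\epsilon\mapsto\exp(\epsilon t)$. For $\lambda$ in the cluster, $\tilde b_r\sim\tau^d/d!$. ∎

In particular, every nonzero element of $V$ is asymptotic, up to sign, to a monomial in a basis class.

### B. Choice of the linear trajectory

We say that $z$ has a *leading term* if $z=b_r\,(u+o(\|u\|))$ for some $r$ and some $u\ne0$.

*Lemma 8:* There is $v\in V^n$ such that $z=x-v$ has no leading term.

*Proof:* For each ordinary $j$, choose $\dim V$ sample times that move to later ranges as $j$ grows. Space them so that every ratio of distinct basis elements changes by a large fixed factor between consecutive samples.

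With the basis ordered by class, the diagonal product dominates the determinant of the interpolation matrix. By Cramer's rule, interpolating data bounded by $b_r$ gives an $r$th coefficient $O(1)$.

Let $y_{r,j}$ be the coefficients obtained by interpolating $x$. Choose $y_r^*$ by Lemma 6, and put $v=\sum_ry_r^*b_r$. A leading term would give $y_{r,j}-y_r^*=u+o(\|u\|)$. ∎

### C. Envelopes

Assume that $z$ is not eventually zero. For a positive sequence $b$, put $u=\|z\|/b$. Exactly one of the following holds.

- $b$ is *level*: $u=O(Y)$ and $u\ne o(Y)$ for some hyperreal $Y>0$.
- $b$ is *above*: $u=o(u_l)$ and $u_l>0$ for arbitrarily late $l$.
- $b$ is *below*: $u\ne O(u_l)$ for every late $l$.

If $b$ is not below and $b'/b$ drifts upwards, then $b'$ is above.

*Lemma 9:* Let $b_-$ be below, let $b_+$ be above, and let $b_+/b_-$ drift upwards. For a late $k_0$, the maximum over late indices

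$$a_k=\max_{l\ge k_0}\|z_l\|\min\Big(\frac{b_-(k)}{b_-(l)},\frac{b_+(k)}{b_+(l)}\Big)$$

is attained. Moreover, $a\ge\|z\|$, both $a/b_-$ and $b_+/a$ drift upwards, and there are arbitrarily late *peaks*, where $a=\|z\|$.

*Proof:* Since $b_+$ is above, all sufficiently late terms are dominated by an earlier one. Every maximizer $l$ is a peak. Both ratios are nondecreasing by the formula.

The ratio $a/b_-$ drifts because $b_-$ is below, so the maximizers are arbitrarily late. The ratio $a/b_+$ drifts downwards because late terms contribute little and any fixed initial range is discounted by $b_-/b_+$. ∎

## V. Existence of a leading term

*Proposition 2:* For every $v\in V^n$, the remainder $z=x-v$ is eventually zero or has a leading term.

Assume that $z$ is not eventually zero, and fix a large real $K=K(n,m)$. Call the situation *resonant* if, for some non-negligible $\lambda_0\in\Lambda_0$, $p(\lambda_0/K)$ is not above and $p(K\lambda_0)$ is not below. This case is treated in Section V-C.

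Otherwise, each eigenvalue $\lambda$ is either *soft* (negligible, or $p(K\lambda)$ is below) or *hard* ($p(\lambda/K)$ is above). List the basis monomials, the non-negligible $p(K^{\pm1}\lambda)$, and the sequences $\Omega^{-k}$ and $p(\Omega)$. As the run is hyperfinite, $\Omega$ can be chosen so that these last two are the extremes, one below and one above.

There are now two possibilities. Either a polynomial basis monomial is level, or two consecutive entries $b_-,b_+$ are below and above. Section V-A treats a nonconstant level monomial, and Section V-B treats the rest.

### A. A nonconstant polynomial monomial is level

Scale this monomial $a$ so that $w=z/a$ has norm at most one, and use the scales $(a,|Da|)$. Each $\alpha_i$ tends to $0$ or $1$. By Lemma 2, each $\beta_i$ has a limit in $[-\infty,\infty]$.

Apply Lemma 4, with $B=C|Da|$, on a range over which $a$ first changes by a factor of two. This gives $J_k(0)=O(1)$ at arbitrarily late times. By Lemma 3, $J_k$ converges on bounded sets and its tail variation tends to zero.

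If $a$ decreases, monotonicity gives

$$\|w_k-J_k(0)\|\le(a_{k+1}/a_k)\|w_{k+1}-J_k(0)\|.$$

Iterating shows that $w_k-J_k(0)\to0$.

If $a$ increases, cut the steps into minimal blocks with $\sum\delta_k\ge1/5$. Apply Lemma 5 with $\hat G=G_k-G_k(0)$ taken at the start of each block. The energies are bounded and their changes between blocks are summable. So both $\nabla G_k(w_k)$ and the block diameters tend to zero. By (7), the limit of $\nabla G_k$ has at most one zero per piece.

In both cases $w$ converges. Its limit is nonzero because $a$ is level, so $z$ has a leading term.

### B. The remaining nonresonant cases

If the constant monomial is level, let $a$ be a constant with $\|z\|\le a$ and $z\ne o(a)$. Otherwise take $a$ from Lemma 9; it drifts upwards or downwards. We show that $z/a$ converges in the first case and that the other two cases are impossible.

*1) Walls and forces.* For a hard mode, call $q_i/\lambda_i$ a *wall*. It is *large* if its ratio to $a$ tends to infinity in modulus. Otherwise this ratio has a finite limit $\theta_i$, which is zero unless $a$ is constant.

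For a soft mode, call $|q_i|$ a *force*. A nonzero force is asymptotic to $|DQ|$ for a nonconstant monomial $Q$. The class of $Q$ is not strictly between $b_-$ and $b_+$:

- If $Q$ is exponential, it has the class of $q_i$.
- If $Q$ is polynomial and $\lambda_i$ is negligible, it has a basis class. This is because $q_i$ does not involve $p(\lambda_i)$.
- Otherwise, $Q$ precedes $p(K\lambda_i)$.

Hence $Q/a$ tends to $0$ or $\infty$, and we call the force *small* or *large* accordingly. Zero forces are small.

Let $\lambda_s$ be the largest soft eigenvalue, replaced by a positive negligible number if it is zero. Let $\lambda_h$ be the smallest hard eigenvalue, or $K\Omega$ if there is none. On a late range with $\bar a=\max a$,

$$\sum\gamma\cdot(\text{small force})=o(\bar a),\qquad\lambda_s\sum\gamma a\lesssim\bar a/K.\tag{10}$$

The second sum is $o(\bar a)$ if $a$ is nonincreasing, since $\lambda_s$ is then negligible. If $a$ drifts upwards, then $Da\lesssim\lambda_ha/K$. For a large force, $\sum\gamma|q_i|\gg\bar a$ once the range extends far enough.

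Define

$$B^-(\rho)=\lambda_s\rho+\sum(\text{small forces}),\qquad B^+(\rho)=\min(\lambda_h\rho,\text{large forces}).$$

For $\rho\asymp a_k$ we claim that $B^-/B^+\lesssim K^{-2}$, and that this ratio tends to zero if $a$ is nonincreasing.

The claim is clear for $\lambda_s/\lambda_h$. Every other ratio of a term of $B^-(a)$ to a term of $B^+(a)$ has a limit. A positive limit contradicts the sums above, except possibly for a small force with $|q_i|\gtrsim\lambda_ha$ and decreasing $a$. In that case $Q$ is not an $h_d$, because $|Dh_d|\ll\lambda_hh_d$. So $|q_i|$ is asymptotic to a nondecreasing sequence. It then stays $\gtrsim\lambda_ha_k$ after time $k$, contradicting (10).

*2) Clean scales.* Fix a small real $\varepsilon$. Call $(k,\rho,B)$ *clean* if the following hold.

- $B^-_k(\rho)/\varepsilon\le B\le\varepsilon B_k^+(\rho)$.
- Large walls have modulus at least $\rho/\varepsilon$.
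- Every other wall is within $\varepsilon\rho$ of $\theta_i\rho$.

If $a$ drifts upwards, $\varepsilon$ depends only on $n,m$, and we take $K\ge C\varepsilon^{-2}$. Otherwise $\varepsilon$ may be arbitrarily small.

The signs of the $q_i$ are eventually constant, so these conditions are linear in the tuple. Thus any two clean tuples are joined by a clean segment. By Lemma 3, if one clean resolvent has $J(0)=O(1)$, then all clean resolvents agree up to $O(\varepsilon)$ on bounded sets.

*3) A time with a small gradient.* We claim that there is an arbitrarily late $k^\circ$, a peak if $a$ is not constant, from which Lemma 4 applies with $B=B^+(\rho)$ and $\rho\asymp a_{k^\circ}$.

If $a$ is nonincreasing, take $\rho=a_{k^\circ}$ and continue until $\sum\gamma$ first reaches $\tau^0_{k^\circ}/2$. On these steps no monomial decreases by more than a bounded factor. Hence large walls remain large at scale $\rho$, and $B^+\gg\rho/\tau^0\gg\lambda_s\rho$.

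If $a$ drifts upwards, take $\rho=2a_{k^\circ}$ and continue until $a$ first reaches $\rho$. It suffices to find a peak with

$$a_l-a_{k^\circ}\lesssim K^{-1}\sum_{k^\circ\le j<l}\gamma_jB_j^+(a_j)\qquad(l>k^\circ).\tag{11}$$

This is immediate if $B^+(a)\asymp\lambda_ha$. Otherwise $B^+(a)\asymp\Phi$ for one large force $\Phi\sim|DQ|$. Let $\mu_\pm$ be the rates of $b_\pm$.

We have $\mu_-a\ll\Phi$. This is clear unless $Q$ precedes $b_-$ and $\mu_->0$. In that case, for $l$ far after $k$,

$$\Phi_k/Db_-(k)\gtrsim Q_l/b_-(l)\gg a_l/b_-(l)\ge a_k/b_-(k).$$

If $Q$ does not precede $b_+$, then also $\mu_+a\ll\Phi$, and every peak satisfies (11).

Otherwise $Db_+/\Phi$ is asymptotic to an increasing sequence. Choose a late $k$ at which $a-K^{-1}\sum\gamma\Phi$ is at least all its later values. Let $k^\circ\le k$ be the preceding peak. Between consecutive peaks, $a=\max(c_-b_-,c_+b_+)$ for constants $c_\pm$. Either $a=c_-b_-$ on $[k^\circ,k]$, or $c_+Db_+(k)\le\Phi_k/K$. In both cases $Da\lesssim\Phi/K$ on $[k^\circ,k)$, which proves (11).

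Lemma 4 now gives a time $k\ge k^\circ$ and a vector $y=O(1)$ such that, for the clean scales $(\rho,\varepsilon B^+)$,

$$z_k=\rho J(y)+O(\varepsilon\rho).\tag{12}$$

In particular, $J(0)=O(1)$.

*4) Comparison backwards in time.* On steps $j<l$ with $a_j\asymp\rho$, use the clean scales $(\rho,B^-/\varepsilon)$ and the test points $\rho J_j(y')$ in (4). Their variation is $O(\varepsilon\rho)$ by Lemmas 2 and 3. Their gradients contribute $O(\sum\gamma B^-/\varepsilon)=O(\varepsilon\rho)$ by (10). Thus, for bounded $y'$,

$$\|z_j-\rho J(y')\|\le\|z_l-\rho J(y')\|+O(\varepsilon\rho).\tag{13}$$

If $a$ is constant, (12) and (13) give $z_j-z_k=O(\varepsilon a)$ for all late $j\le k$. Hence $z/a$ converges, and $z$ has a leading term.

If $a$ drifts downwards, then $J(0)=O(\varepsilon)$. Apply (13) with $y'=0$, $j=k^\circ$ and the first $l$ with $a_l\le\rho/2$. This gives $\rho\le\rho/2+O(\varepsilon\rho)$, a contradiction.

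If $a$ drifts upwards, let $j$ be the last index with $a_j\le\rho/20$, and put $u=J(y)$. By (12) and (13), $z=\rho(u+O(\varepsilon))$ on $[j+1,k]$. Evaluating at the peak gives $\|u\|=\frac12+O(\varepsilon)$.

At time $j$, the clean scales $(10a_j,B^-(10a_j)/\varepsilon)$ provide a point $z'=10a_j(u+O(\varepsilon))$ with $\gamma_jT_j(z')=O(\varepsilon\rho)$. Monotonicity requires

$$\big(z_{j+1}-z_j-\gamma_jT_j(z')\big)^T(z_j-z')\ge0.$$

The two factors are $\rho(u+u_1)$ and $-10a_j(u+u_2)$, with $\|u_1\|,\|u_2\|\le\frac1{10}+O(\varepsilon)$. Their inner product is negative, a contradiction.

### C. The resonant case

*1) Choice of normalization.* Consider the classes of $p(\lambda')(\tau^{\lambda'})^{d'}$, where $\lambda'\in[\lambda_0/4K,4K\lambda_0]$ is the mean of two, possibly equal, elements of $\Lambda_0$. Here $2d'$ is an integer bounded by a sufficiently large constant depending on $n,m$. Add the two endpoints $p(\lambda_0/4K)$ and $p(4K\lambda_0)$, and call this finite set $\Lambda$.

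Join consecutive classes by segments in the $(\lambda',d')$ plane, parametrized by ordinary reals. The points that are above form an upper interval. Let $(\lambda,d)$ be its lower endpoint. Write $t=t^\lambda$, $\tau=\tau^\lambda$, $P=\lambda\tau\to\infty$ and $s=\varsigma\log\tau$. A prime on a function denotes $d/ds=\tau\,d/dt$.

A *model monomial* is a positive multiple of $\tau^{d'}\exp(\lambda't)$. Its *speed* is $\kappa=\varsigma d'+\lambda'\tau$. It is *flat* if $\kappa\to0$. Otherwise $|\kappa|\gtrsim1$, and $\kappa$ changes by a bounded factor on unit $s$-intervals. A quantity is *tiny* if it is bounded by a non-flat model monomial tending to zero.

Every nonzero finite sum of terms $c\,\tau^j\exp(\lambda't)$, with integers $j\ge0$, has the form

$$\pm\mathfrak m\,(1+\xi),\qquad\mathfrak m\text{ a model monomial},\quad\xi\text{ and }\xi'\text{ tiny}.\tag{14}$$

To see this, take divided differences in each cluster, as in Lemma 7. One of the resulting terms dominates. Its exponent is one of the $\lambda'$, and its degree is a nonnegative integer bounded by the total multiplicity. The form (14) is preserved by products, quotients and square roots.

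Let $\kappa_+$ and $-\kappa_-$ be the speeds, relative to $(\lambda,d)$, of the nearest classes of $\Lambda$ strictly on either side. Then $1\lesssim\kappa_\pm\lesssim P$.

Cut the steps into minimal *blocks* on which $\lambda t$ increases by at least $1/5$. Each block has $s$-length $\asymp1/P$. We choose the normalization $a$ as follows.

- If $(\lambda,d)$ is the class of $b_r$, take $a=b_r$ and $\tilde a=\tilde b_r$.
- Otherwise, take $\tilde a=\tau^d$, and let $a/p(\lambda)$ interpolate $\tilde a$ linearly in $t$ on each block.

In either case $a$ is a linear sequence on each block, and $a=p(\lambda)\tilde a(1+O(1/P))$. Its rate differs from $\tilde\mu=\lambda+\varsigma d/\tau$ by a tiny multiple of $1/\tau$. In the first case this follows from (9) and the product rule for divided differences.

Put $w=z/a$. We need a bound $W\ge\|w\|$. If $a$ is level, let $W$ be a constant with $w\neq o(W)$. If $a$ is below, apply Lemma 9 to $a$ and $a\exp(\vartheta\int\kappa_+ds)$, and divide the envelope by $a$. If $a$ is above, use $a\exp(-\vartheta\int\kappa_-ds)$ and $a$. By the choice of $(\lambda,d)$, this is possible for every real $\vartheta>0$. Interpolate $W$ geometrically between the steps.

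*2) A continuous model.* Let $u_r=b_r/a$, and let $\lambda_r$ be an exponent in the cluster of $b_r$. Call $r$ *close* if $|\lambda_r-\lambda|\tau\le P^{o(1)}$, and then set $\tilde u_r=\tilde b_r/\tilde a$.

For the other, *remote*, indices, $|\lambda_r-\lambda|\tau\ge P^c$. By the rates in Lemma 7 there are $\lambda_\pm\lesssim\lambda$, with $\lambda_\pm\tau\gtrsim\max(P^c,\kappa_\pm)$, that have the following property. Up to a factor $1+o(1)$, each remote $u_r$ grows at least like $\exp(2\lambda_+t)$ or decays at least like $\exp(-2\lambda_-t)$. After decreasing one of them by a constant factor, $|\lambda_+-\lambda_-|\gtrsim\max\lambda_\pm$. For a late $k_0$, set

$$\tilde u_r(t)=u_r(k_0)\exp\big(\pm\lambda_\pm(t-t_{k_0})\big).$$

Since $F$ is homogeneous, $G$ depends only on $(u,\mu)$ if we take $\varphi(w)=[F(v/a+w)-w^TDv/a]/\mu$. Let $\mathcal G(t,\cdot)$ be $PG$ evaluated at $(\tilde u,\tilde\mu)$, and write $q_i=\sum_rq_{ir}b_r$. On a piece $\sigma$,

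$$\mathcal G=\mathcal G^0_\sigma+\sum_i\big(\tfrac12\chi_i[y]_i^2+\omega_i[y]_i\big),\qquad\chi_i=2P\frac{\lambda_i-\tilde\mu}{\lambda_i+\tilde\mu},\quad\omega_i=2P\frac{\sum_rq_{ir}\tilde u_r}{\lambda_i+\tilde\mu}.$$

Here $\mathcal G^0_\sigma$ is quadratic in $\tilde u$, with coefficients rational in $\tau$ of bounded degree.

Call a mode *null* if $\chi_i\to0$, which means that $a$ has the class of $p(\lambda_i)$. Put $\pi_i=\omega_i$ for null modes and $\pi_i=\omega_i/\chi_i$ otherwise. An *offset* is $\mathcal G^0_\sigma-\sum\omega_i^2/(2\chi_i)$, with the sum over any set of non-null modes of $\sigma$. The *amplitudes* are the following finitely many functions:

- the terms $q_{ir}\tilde u_r/(\lambda_i+\lambda)$;
- the $\pi_i$;
- the square roots of the absolute differences of offsets.

Each nonzero amplitude has the form (14). It is flat, or has speed $\gtrsim\kappa_+$, or has speed $\lesssim-\kappa_-$. If its leading monomial involves only close exponents, this follows from the definition of $\Lambda$. Otherwise it follows from the choice of $\lambda_\pm$.

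Given a real $L$, take $\vartheta$ small. Then every amplitude is *small* or *large*:

$$\mathfrak m(t)\ll W(\bar t)\quad\text{or}\quad\mathfrak m(t)\gg W(\bar t),\qquad\text{uniformly for }|s(t)-s(\bar t)|\le L+5.\tag{15}$$

Indeed, for non-flat $\mathfrak m$, the ratio $\mathfrak m/W$ drifts at speed $\asymp|\kappa|$. So $|\log(\mathfrak m/W)|$ tends to infinity and is $\gtrsim|\kappa|$. If $\mathfrak m$ and $W$ move in the same direction, this absorbs the variation of $\log W$. Otherwise (15) follows by monotonicity. Flat amplitudes satisfy (15) because $W$ drifts. The one exception is the level case, where flat amplitudes that are $O(W)$ also count as small.

The same argument classifies the true remote terms. Taking $k_0$ late makes the true and model classifications agree.

Call $Y$ *admissible* at $t$ if $Y\asymp W(\bar t)$ for some $\bar t$ within $s$-distance $L+3$. In the level case, take $Y=W$. Non-flat amplitudes then satisfy $|\kappa|\lesssim|\log(\mathfrak m/Y)|$. Define

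$$\eta=\zeta+\sum(\mathfrak m/Y)^{1/2}=o(1).$$

The sum is over the small non-flat amplitudes. The term $\zeta$ is a tiny model monomial that bounds $1/P$ and the finitely many tiny errors that occur. Powers of $|\kappa|$ times a small non-flat amplitude are $O(\eta Y)$.

From now on $t_j,w_j,P_j,\eta_j$ denote values at the start of block $j$.

*Lemma 10:* Let $Y$ be admissible and bound $\|w\|$ on block $j$. Then Lemma 5 applies with $\hat G=\mathcal G(t_j,\cdot)/P_j$ and $\nu=O(\eta_jY/P_j)$. On the ball of radius $Y$, the model gradient $\nabla\mathcal G/P$ is $O(Y)$ and varies by $O(\eta_jY/P_j)$ over the block.

*Proof:* The conditions on the $\delta_k$ hold because $\delta_k$ is asymptotic to the increment of $\lambda t$.

Consider three paths: the true parameters over the block, the model parameters over the block, and the geometric interpolation between them at $t_j$. In each $q_i$, one term dominates by a large fixed factor from $k_0$ on. Up to a factor of two, every model ratio of two terms lies between its true values at $k_0$ and at the current time. The same term therefore dominates on all three paths. So each $\beta_i$ is $O(Y)$ throughout or $\gg Y$ throughout.

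Lemma 4, with $\rho\asymp aY$ and $B=C\lambda\rho$, gives $J(0)=O(Y)$ somewhere in the block. By Lemma 3, only pieces without large terms matter.

By (9), a small, close, non-flat term differs from its model by $O(\eta Y/P)$, and varies by the same amount over the block. A flat term has $u_r=\tilde u_r=1$. A small remote term and its model are both at most $Y\exp(-cP^c)$. The changes in $\mu/\lambda$ are $O(\eta/P)$. Lemmas 2 and 3 now give the claims. ∎

*3) The energy.* Call a mode *near* if $\pi_i$ is small or zero. Let $R_\sigma$ be the offset formed with the near non-null modes of $\sigma$. Put $\sigma$ and $\sigma'$ in the same group if $|R_\sigma-R_{\sigma'}|^{1/2}$ is small or zero, and choose one offset to represent each group.

Given a representative $R$, call $(t,y)$ *regular* if the piece in use belongs to the group of $R$ and has only near modes. With $\Delta_j$ the diameter of $w$ on block $j$, define

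$$E_j=\big(\mathcal G+c_1\|\nabla\mathcal G\|^2/P-R\big)(t_j,w_j),$$

$$N_j=\|\nabla\mathcal G(t_j,w_j)\|,\qquad S_j=N_j+N_{j+1}+P_j\Delta_j.$$

*Lemma 11:* There are a representative $R$ and a finite set $\mathcal C\ni0$ for which the following hold eventually.

1) If $Y$ is admissible and bounds $\|w\|$ on block $j$, then

$$E_{j+1}-E_j\ge\frac{cS_j^2-C\eta_jY^2}{P_j},\qquad|E_j|+|E_{j+1}|\lesssim Y(Y+S_j)\lesssim P_jY^2.\tag{16}$$

2) Let $Y\ge\|w_j\|$ be admissible. If $(t_j,w_j)$ is not regular, then $N_j\gg Y$. If it is regular, then for some $E^\circ\in\mathcal C$,

$$-CN_j^2/\kappa_--C\eta_jY^2\le E_j-E^\circ\le CN_j^2/\kappa_++C\eta_jY^2.\tag{17}$$

Unless $a$ is level, the elements of $\mathcal C$ are $o(Y^2)$.

*Proof:* Scale so that $Y=1$. Let $\|y\|\le1$ and $N=\|\nabla\mathcal G(t,y)\|$. The modes contribute to $\mathcal G-R_\sigma$ as follows.

- A near non-null mode contributes $\frac12\chi_i([y]_i+\pi_i)^2=[\nabla\mathcal G]_i^2/(2\chi_i)=O(N)$. Its derivative is $O(\eta(1+N^2))$. Indeed, $\pi_i'=O(\eta)$, and either $\chi_i'$ is tiny, or $|\chi_i'|\lesssim|\chi_i|$ with $1/\chi_i$ tiny.
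- For a near null mode, $\chi_i$ and $\chi_i'$ are tiny. Also $\pi_i$ is not flat, since the factor $P$ raises a nonnegative degree. The contribution and its derivative are $O(\eta)$.
- For any other mode, $|[\nabla\mathcal G]_i|\asymp|\omega_i|\gg1+|\chi_i|$. The contribution is $O(N)$ and its derivative is $O(N^{3/2})$.

Thus $|\mathcal G-R_\sigma|\lesssim1+N$. Within the group of $R$ we have $(R_\sigma-R)'=O(\eta)$. Outside it, $|R_\sigma-R|\gg1$ and the derivative is $O(|R_\sigma-R|^{3/2})$. With $X=1+N+|\mathcal G-R|$, it follows that for fixed $y$ and almost all $t$,

$$(\mathcal G-R)'=O(\eta X^2)\ \text{ at regular points};\qquad X\gg1,\ \ (\mathcal G-R)'=o(X^2)\ \text{ elsewhere}.\tag{18}$$

For now, let $R$ be the representative that minimizes $|E_j|$. Then $|E_j|\lesssim1+N_j$. Apply Lemma 5 at the frozen time $t_j$, and then move the time to $t_{j+1}$ with $y=w_{j+1}$ fixed. Initially $X\lesssim1+S_j\lesssim P_j$, so by (18) it changes by a bounded factor. The time shift therefore costs at most $(o(S_j^2)+O(\eta_j))/P_j$. This proves the first inequality in (16) for this $R$.

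Next we show that the nearest representative cannot move downwards. Let $\Theta\gg1$ be the distance from $R$ to the next lower one, so that $E_j\ge-\Theta(t_j)/2$. If $E_j\ge-\Theta(t_{j+1})/4$, then $E_{j+1}>-\Theta(t_{j+1})/2$ at once. Otherwise $1\ll\Theta(t_{j+1})\lesssim S_j$. Then $\Theta$ changes by $O(S_j^{3/2}/P_j)$ over the block, which is less than the gain in (16), and the same conclusion follows.

So the nearest representative is eventually a fixed $R$, which proves 1). For 2), let $\mathcal C$ consist of $0$ and the leading constants of the flat differences $R_\sigma-R$ within the group. The definition of $\Lambda$ gives $\chi_i\gtrsim\kappa_+$ or $\chi_i\lesssim-\kappa_-$ for non-null modes. The three cases above now give 2). ∎

*Lemma 12:* Let $Y$ be admissible and bound $\|w\|$ on the range considered.

1) If the range contains a unit $s$-interval after $t_j$, then $E_j\le CY^2$. If it contains one before $t_j$, then $E_j\ge-CY^2$.
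2) On blocks $j_0\le j<j_1$ we have $\sum\Delta_j\lesssim(E_{j_1}-E_{j_0})_+^{1/2}+o(Y)$.

*Proof:* Take $Y=1$. If $E_j$ exceeds a large constant, (16) gives $E_{j+1}\ge E_j+cE_j^2/P_j$ and $E_j\lesssim P_j$. Then $1/E$ decreases by $\gtrsim1/P$ in every following block. This cannot continue for a unit $s$-interval. The lower bound follows in the same way, going backwards.

For 2), each term of $\eta$ is monotone with speed bounded away from zero. Adding signed multiples of these terms to $E$ gives $\bar E=E+O(\eta)$ such that, with $Z_j=S_j^2+\eta_j$,

$$\bar E_{j+1}-\bar E_j\gtrsim Z_j/P_j,\qquad\operatorname{dist}(\bar E_j,\mathcal C)\lesssim Z_j.\tag{19}$$

The second bound is (17) at regular points and follows from (16) elsewhere.

Let $\Psi(E)=\sum_{E^\circ\in\mathcal C}\operatorname{sign}(E-E^\circ)|E-E^\circ|^{1/2}$. By (19),

$$\Psi(\bar E_{j+1})-\Psi(\bar E_j)\gtrsim Z_j^{1/2}/P_j\ge\Delta_j.$$

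Sum over $j$ and use that $\Psi$ is Hölder continuous with exponent $\frac12$. ∎

*4) The case that $a$ is level.* The sequence $\bar E/W^2$ is increasing and bounded. By Lemma 12, $w/W$ converges, and its limit $u$ is nonzero.

By (19), $S_j=o(W)$ along a subsequence, on which one regular piece recurs. Take a mode of that piece with $[u]_i\ne0$. If the mode is null, then $a$ has the class of $p(\lambda_i)$. Otherwise $\pi_i/W\to-[u]_i$, so $\pi_i$ is flat. There are then two possibilities.

- If $|\chi_i|\to\infty$, then $a$ has the class of $q_i$.
- If $\chi_i$ is bounded, then $a$ has the class of $\tau q_i$, in the cluster of $\lambda_i$. This is a basis class because $q_i$ does not involve $p(\lambda_i)$.

In every case $z$ has a leading term.

*5) The other cases are impossible.* Suppose that $a$ is below, so that $W$ drifts upwards. We choose a small real $\varepsilon$, then a large $L$, and then a small $\vartheta$. The constants in Lemmas 11 and 12 do not depend on these choices. Take a late peak with $\|w\|=W=Y$, and let its block end at $t_{j_1}$. We claim that

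$$E_{j_1}<4\varepsilon Y^2.\tag{20}$$

Suppose not. Consider the following $s$-interval of length $L$, and let $W^+$ be the value of $W$ two units beyond it. Let $M_j$ be the maximum of $\|w\|$ from the peak up to $t_j$. All $M_j$ and $W^+$ are admissible, and $M_{j_1}\le2Y$.

We show inductively that $E_j\ge\varepsilon M_j^2$. At a regular point, (17) then gives $S_j^2\gtrsim\kappa_+E_j$. At any other point, $S_j\gg W^+$. In both cases $S_j\gtrsim\sqrt\varepsilon M_j$. Since $M_{j+1}\le M_j+S_j/P_j$, inequality (16) yields

$$E_{j+1}-E_j\ge cS_j^2/P_j\ge\varepsilon(M_{j+1}^2-M_j^2),$$

which completes the induction.

By Lemma 12, $E\lesssim(W^+)^2$. So the non-regular blocks have total $s$-length $o(1)$. Each regular block multiplies $E$ by at least $1+c\kappa_+/P$. With $\Gamma=\int\kappa_+ds\gtrsim L$, we obtain

$$4\varepsilon\exp(c\Gamma)\lesssim(W^+/Y)^2\le\exp(C\vartheta\Gamma).$$

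This is false for large $L$ and small $\vartheta$, which proves (20).

Let $t_{j_0}$ be the last block boundary with $W\le\varepsilon Y$. Since $W$ changes by at most a factor of two per block, $Y$ is admissible on $[t_{j_0},t_{j_1}]$. Lemma 12 gives $E_{j_0}\ge-C\varepsilon^2Y^2$, and then $\sum_{j_0\le j<j_1}\Delta_j\lesssim\sqrt\varepsilon Y$. But on this range $\|w\|$ rises from at most $\varepsilon Y$ to $Y$, a contradiction.

If $a$ is above, read the blocks backwards, replace $E$ by $-E$, and exchange $\kappa_+$ and $\kappa_-$. Lemmas 11 and 12 are unchanged by this reversal, so the same argument applies. This completes the proof of Proposition 2. ∎

## VI. Certification of the proximal NNLS algorithm

*Proof of Proposition 1:* If the proposition fails, construct the sequence in Section IV and choose $v$ by Lemma 8. By Proposition 2, $x=v$ eventually. Then $\nabla F(x)=Dv$, so every linear function of $(x,\nabla F(x))$ eventually agrees with an element of $V$. By Lemma 2 it alternates boundedly often. This contradicts the choice of the late ranges. ∎

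*Theorem 1:* For all $n$ and $m$ there is a number $N(n,m)$ with the following property. Let (1) be feasible, let $x_0$ be arbitrary, and let $(\gamma_k)$ be any sequence of positive numbers.

1) Every affine function of $(x_k,g_k)$ changes its sign in $\{-,0,+\}$ at most $N(n,m)$ times along (2).
2) With exact inner solves, Algorithm 1 makes at most $N(n,m)$ working-set changes in total. Its first $k$ outer iterations therefore solve at most $k+N(n,m)$ least-squares problems.

*Proof:* Part 1) follows from Proposition 1 and Lemma 1.

For 2), an inner solve terminates with linearly independent rows $[A]_{\mathcal W}$ [2, Lemma 8 and Remark 5]. Such a set $\mathcal W$ is optimal in outer iteration $k$ exactly when

$$[Ax_k-b]_{\mathcal W}=0,\qquad g_k-Hx_k-f\in[A]_{\mathcal W}^T\,\mathbb R_+^{|\mathcal W|}.$$

These conditions do not involve $\gamma_k$. Over all $\mathcal W$, they are determined by the signs of at most $(n+m)2^m$ fixed affine functions. By 1), the inherited working set fails to be optimal in only boundedly many outer iterations.

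When it is optimal, the first least-squares solution and its dual variable are positive multiples of the QP multipliers and slacks [2, Sec. III-A]. The inner solver then stops without a change.

In any other outer iteration, the least-squares objective strictly decreases between successive additions [19, Ch. 23]. Hence there are at most $2^m$ additions and $2^m+m$ removals. Enlarging $N(n,m)$ completes the proof. ∎

*Remark 1:* The active set is thus eventually constant, also for degenerate problems. Once repetitions are deleted, only finitely many working-set sequences occur over all feasible parameters, starting points, outer tolerances and step-size rules.

*Remark 2:* For $H\succ0$, the exact method of multipliers is the proximal-point method applied to the dual QP [20]. By Theorem 1, the support of its multiplier changes boundedly often under every rule for updating a scalar penalty parameter.

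*Remark 3:* A polynomial $N(n,m)$ should not be expected, since a single run of the Lawson–Hanson algorithm can already take exponentially many steps [21].

## VII. Example

The restriction to affine functions in Theorem 1 is necessary when the step sizes vary. Take $H=\operatorname{diag}(0,1,3)$, $f=0$, $x_0=(1,1,1)$ and no constraints. An outer iteration multiplies the ratio $[x]_2^2/([x]_1[x]_3)$ by $(1+3\gamma)/(1+\gamma)^2$. This factor is $9/8$ for $\gamma=1/3$ and $5/8$ for $\gamma=3$.

Use the first step size while the ratio is at most one, and the second otherwise. Then $[x]_2^2-[x]_1[x]_3$ alternates infinitely often. With a constant step size the ratio is monotone. Theorem 1 therefore cannot be deduced from non-oscillation with respect to all algebraic sets, which fails here.

## VIII. Conclusion

For feasible convex QPs and exact inner solves, the active-set work of the warm-started proximal NNLS method is bounded by the problem dimensions alone, however the scalar step sizes are chosen. Beyond this bounded amount, each outer iteration needs one least-squares solve. An explicit value of $N(n,m)$, and an extension to inexact inner solves, remain open.

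## References

[1] A. Bemporad, "A quadratic programming algorithm based on nonnegative least squares with applications to embedded model predictive control," *IEEE Trans. Autom. Control*, vol. 61, no. 4, pp. 1111–1116, 2016.

[2] D. Arnström, A. Bemporad, and D. Axehill, "Exact complexity certification of a nonnegative least-squares method for quadratic programming," *IEEE Control Syst. Lett.*, vol. 4, no. 4, pp. 1036–1041, 2020.

[3] A. Bemporad, "A numerically stable solver for positive semidefinite quadratic programs based on nonnegative least squares," *IEEE Trans. Autom. Control*, vol. 63, no. 2, pp. 525–531, 2018.

[4] D. Arnström, A. Bemporad, and D. Axehill, "Complexity certification of proximal-point methods for numerically stable quadratic programming," in *Proc. American Control Conf.*, 2021, pp. 947–952.

[5] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, pp. 877–898, 1976.

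[6] J. V. Burke and J. J. Moré, "On the identification of active constraints," *SIAM J. Numer. Anal.*, vol. 25, pp. 1197–1211, 1988.

[7] W. L. Hare and A. S. Lewis, "Identifying active constraints via partial smoothness and prox-regularity," *J. Convex Anal.*, vol. 11, pp. 251–266, 2004.

[8] J. Nutini, M. Schmidt, and W. Hare, "'Active-set complexity' of proximal gradient: How long does it take to find the sparsity pattern?" arXiv:1712.03577.

[9] H. J. Sussmann, "Bounds on the number of switchings for trajectories of piecewise analytic vector fields," *J. Differential Equations*, vol. 43, pp. 399–418, 1982.

[10] M. K. Çamlibel, J.-S. Pang, and J. Shen, "Conewise linear systems: Non-Zenoness and observability," *SIAM J. Control Optim.*, vol. 45, pp. 1769–1800, 2006.

[11] G. P. Langlois, A. Onwunta, and J. Darbon, "Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions," arXiv:2610.30300, 2026.

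[12] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Ann. of Math.*, vol. 152, pp. 763–792, 2000.

[13] "Non-oscillation of real analytic gradient trajectories," arXiv:2612.21513, and "Non-oscillation of gradient trajectories for definable potentials," arXiv:2612.33902, 2026.

[14] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, pp. 207–239, 2019.

[15] I. Kaplansky, "Maximal fields with valuations," *Duke Math. J.*, vol. 9, pp. 303–321, 1942.

[16] Y. Giga and R. V. Kohn, "Asymptotically self-similar blow-up of semilinear heat equations," *Comm. Pure Appl. Math.*, vol. 38, pp. 297–319, 1985.

[17] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, pp. 769–783, 1998.

[18] R. Goldblatt, *Lectures on the Hyperreals*. Springer, 1998.

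[19] C. L. Lawson and R. J. Hanson, *Solving Least Squares Problems*. SIAM, 1995.

[20] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. Oper. Res.*, vol. 1, pp. 97–116, 1976.

[21] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680, 2026.
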